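# The cost of reporting in a common language for distributed theorem proving in order-sorted first-order logic

Claude

*Autonomous unpublished manuscript*

## Abstract

In Kim's framework for distributed theorem proving in order-sorted first-order logic, an agent may report only in the language it shares with its neighbor. This paper determines what that restriction costs, relative to the size $n$ of a centralized resolution refutation. We work without equality or sort predicates and fix a finite common signature. The answer then depends on a graph on the sorts.

Suppose that no sort leading to a common predicate lies on two cycles. Then an agent that knows only $n$ and its own clauses can write one report, of size polynomial in both, that serves every partner and query with a joint refutation of size at most $n$. The receiver again has a refutation of polynomial size. The report is computed in polynomial time with a constant number of NP queries. For every other common signature, exponential size is sufficient and, in the worst case, necessary. Consequently, a fixed signature tree admits polynomial overhead in report and proof size exactly when all its links satisfy the cycle condition. By contrast, reporting resolvents can require doubly exponentially many clauses.

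## 1 Introduction

Distributed automated theorem proving divides a theory among agents, who cooperate by exchanging consequences of what they know. On suitable trees of agents, Craig interpolation shows that no theorem is lost if each message must lie in the common language of its sender and receiver [1, 12]. Kim [13] carried this approach over to Order-Sorted First-Order Logic (OSFOL). His agents perform resolution and remove private function symbols from the resolvents by un-Skolemization [15]. He proves completeness when the functions are acceptable for un-Skolemization, and leaves performance aside.

We ask how large the reports and the final proof must be when the pooled knowledge bases have a refutation of size $n$. The difficulty is that reports travel in one direction. A sender sees neither the receiver's clauses nor the query, so it cannot see the refutation to which it is supposed to contribute.

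The usual size bounds for interpolants assume that this refutation is at hand. Interpolants can be extracted efficiently from propositional resolution proofs [14], from local first-order proofs [9], and from first-order proofs in tree form [11, 21]; see [22] for a survey. No recursive bound exists in terms of the two input formulae alone [5, Section 6.2]. A uniform interpolant would serve every receiver at once, but in first-order logic it need not exist.

In this paper we construct a report that serves every receiver up to a given proof size. We work without equality or sort predicates, and we divide finite common signatures into *thin* and *thick* ones by a condition on cycles of sorts.

- On a fixed thin link, the report and the receiver's resolution refutation have size polynomial in $n$ and in the size of the sender's clauses. On any fixed link they are at most exponential (Theorem 3.4). The private symbols and the nesting of terms are unrestricted.
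- On every thick link, reports of size $2^{\Omega(n)}$ are sometimes necessary, even if the sender knows everything (Theorem 3.5).
- Kim's procedure can need $2^{2^{\Omega(n)}}$ clauses on a thin link, although its acceptability assumption holds (Theorem 3.6).
- A fixed signature tree admits polynomial overhead in report and proof size if and only if all its links are thin (Theorem 3.8).

To our knowledge, neither the receiver-independent polynomial reports nor the dichotomy were known, even for a single sort. Several ingredients are classical. Our report is a compressed relative of the game approximations of existential second-order sentences [4, 19], and we read a refutation as a strategy in a game [16]. Private terms are replaced by variables as in [11]. Sharing a subformula by universal quantification, and coding bits by two distinguishable objects, are known devices [3, 7, 10]. They normally rely on equality, and the cost of doing without it produces the dichotomy.

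Section 2 fixes the logic and the size measure and introduces the sort graph of a link. Section 3 presents the report procedure and proves the bounds. Section 4 discusses their scope.

## 2 Preliminaries

Sections 2.1–2.3 adapt the setting of [8, 12, 13].

### 2.1 Syntax and semantics

All agents share a finite sort hierarchy $(S,\preceq)$ with greatest lower bounds. By a *sort* we mean an element of $S$ other than $\bot$. Each function or predicate symbol has one declaration, and $[t]$ denotes the sort of a term $t$. An argument place of sort $s$ accepts the terms $t$ with $[t]\preceq s$. All expressions and substitutions are well-sorted; in particular $[x\sigma]\preceq[x]$. A structure interprets the sorts by non-empty sets, with $s\preceq s'$ implying inclusion.

There is no equality symbol. Sort information is carried by the declarations, so sort predicates do not occur in formulae. The *size* $|X|$ of a formula or finite set of formulae is its number of symbol occurrences. Clauses are sets of literals, and $\operatorname{sub}(C)$ is the set of terms occurring in a clause $C$, including subterms.

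For a set $U$ of prenex sentences with matrices in Conjunctive Normal Form (CNF), $sk(U)$ is the clause set obtained by Skolemization. Each existential variable is replaced by a new function symbol of its sort, applied to all preceding universal variables. If $B$ contains none of the new symbols, then $U\cup B$ is satisfiable iff $sk(U)\cup B$ is.

### 2.2 Resolution procedure

Under our assumptions, unifiable atoms have a well-sorted most general unifier [20]. Moreover, $\Sigma$-resolution, that is, resolution and factoring with these unifiers, refutes exactly the unsatisfiable clause sets [8].

It is convenient to allow arbitrary instantiation and weakening. A *derivation* from $\Gamma$ is a sequence of clauses, each of which belongs to $\Gamma$ or follows from earlier ones by one of two rules:

- **(I)** From $C$ infer $D$, if $C\sigma\subseteq D$.
- **(R)** From $C_0,C_1$ infer $D$, if $C_0\sigma_0\subseteq D\cup\{\neg\alpha\}$ and $C_1\sigma_1\subseteq D\cup\{\alpha\}$. The atom $\alpha$ is the *pivot*.

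Lines may be reused. The *size* of a derivation is its number of lines plus the total size of its lines and pivots. A *refutation* derives the empty clause. Every $\Sigma$-resolution refutation is a refutation in this sense, and the usual lifting argument gives a converse.

**Lemma 2.1.** *A clause set with a refutation of size $m$ has a $\Sigma$-resolution refutation of size polynomial in $m$.*

*Proof.* For each line $D$ we derive by $\Sigma$-resolution a clause that some substitution maps injectively into $D$. If a derived clause is mapped into a clause $E$, repeated factoring of literals with the same image makes the map injective. This handles (I).

For (R), do this with $E=D\cup\{\neg\alpha\}$ and with $E=D\cup\{\alpha\}$. If one result is mapped into $D$, take it. Otherwise resolve on the two literals mapped to $\neg\alpha$ and $\alpha$, and factor again. Each line costs $O(m)$ new clauses. Each of these has at most $2m$ literals, and each literal has size $O(m)$. ∎

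### 2.3 Reports on a signature tree

A *signature tree* is a finite tree of agents whose edges point toward a *decider*. Each agent $v$ has a finite signature $L(v)$. If $v'$ is the successor of $v$, their *link* has signature $\Lambda_v=L(v)\cap L(v')$. The tree has the *peak property* [12, 13], of which we need only this consequence: if $w$ lies outside the subtree rooted at $v$, then $L(v)\cap L(w)\subseteq\Lambda_v$.

The knowledge base $K(v)$ is a finite clause set. Besides $L(v)$, it may use any number of symbols that no other agent uses.

Consider one link signature $\Lambda$ and a finite clause set $A$. The symbols of $A$ outside $\Lambda$ are *private*. A *partner* of $A$ is a finite clause set containing no private symbol. A *report* of $A$ is a finite set of $\Lambda$-sentences entailed by $A$. It is *sufficient* for a partner $B$ if its union with $B$ is unsatisfiable. A negated query is treated as part of the partner.

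### 2.4 The sort graph of a link

The *sort graph* of $\Lambda$ is a directed multigraph whose vertices are the sorts and one further vertex $*$. Let $g\in\Lambda$ have $j$-th argument sort $s_j$. For every sort $s\preceq s_j$ there is an edge labeled $(g,j)$ leaving $s$. It ends at the result sort of $g$ if $g$ is a function symbol, and at $*$ if $g$ is a predicate symbol.

A walk $\pi$ from $s$ determines an expression $\pi[x,\bar w]$. Start with a variable $x$ of sort $s$. At each edge $(g,j)$, put the current term in place $j$ of $g$, and fill the other places with new variables of the declared sorts.

A *probe* is a walk from a sort to $*$; its expression is an atom. Let $\gamma(m)$ be one plus the number of probes of length at most $m$. Clearly $\gamma(m)=2^{O(m)}$.

We call $\Lambda$ **thick** if some sort from which $*$ is reachable lies on two distinct simple cycles, and **thin** otherwise. Cycles are distinguished by their edges, and loops count.

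For example, both links in Kim's distributed version of Schubert's Steamroller are thin, since they contain no function symbols. Next consider $\mathit{cons}:\mathit{elem}\times\mathit{list}\to\mathit{list}$ together with a predicate on $\mathit{list}$. This link is thin if the two sorts are incomparable. It is thick if $\mathit{list}\preceq\mathit{elem}$, since $\mathit{list}$ then carries two loops.

The next lemma is the familiar growth dichotomy for regular languages [18].

**Lemma 2.2.** *If $\Lambda$ is thin, then $\gamma(m)=O(m^{|S|})$. If $\Lambda$ is thick, some sort has a probe and two distinct closed walks of equal length.*

*Proof.* Let $\Lambda$ be thin, and consider a strongly connected component from which $*$ is reachable. Each vertex has at most one outgoing edge inside the component, because two such edges would extend to distinct simple cycles. Hence a probe is determined by its start, by the at most $|S|$ edges on which it leaves a component, and by the number of steps before each of them.

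If $\Lambda$ is thick, concatenate the two cycles in both orders. The results differ because neither cycle is a prefix of the other. ∎

## 3 A bounded OSFOL report procedure and its cost

Fix $\Lambda$, a finite clause set $A$, and $n\ge1$. Constants in our bounds may depend on $\Lambda$ and on the sort hierarchy. The report will say that the sender can answer $n$ rounds of questions about its private symbols. We first describe the questions and then express this statement in $\Lambda$.

### 3.1 The sending procedure

Let $R$ consist of $n$ variables of each sort, called *registers*. Let $Y$ consist of one further variable $y_s$ of each sort $s$. Let $\mathcal T$ consist of $R$, $Y$, and the terms $g(\bar r)$ with $g\in\Lambda$ and $\bar r$ in $R$. Since $\Lambda$ is fixed, $\mathcal T$ has polynomially many members.

A *fact* is one of the following:

- a literal with a private predicate and registers as arguments;
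- a formal equation $f(\bar r)\doteq r$, where $f$ is private or in $\Lambda$, and the register $r$ has the result sort of $f$.

A *position* is a set of at most $n$ facts. An assignment to the registers in a model of $A$ satisfies a position in the obvious sense, with $\doteq$ read as identity. Facts will enter the report only through binary codes.

A *frame* is a triple $F=(T,C,\iota)$. Here $C$ is a clause, $T\supseteq\operatorname{sub}(C)$ is a set of terms closed under subterms, and $\iota:T\to R$ is injective and preserves sorts. The number of terms in $T$ plus the number of literals in $C$ must be at most $n$. Any symbols may occur in a frame. The position $\Delta(F)$ consists of:

- $f(\iota\bar t)\doteq\iota(f(\bar t))$, for each $f(\bar t)\in T$ with $f$ private or in $\Lambda$;
- the complement of each literal of $C$ with a private predicate, with every argument $t$ replaced by $\iota t$.

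For each $C\in A$ with $|C|\le n$, fix a frame $F_C=(\operatorname{sub}(C),C,\iota_C)$.

There are four kinds of *request*. Each has a *source* position $p$. The first three also have *target* positions $q_0,q_1$, and a substitution $\theta$ from the registers occurring in the targets into $\mathcal T$.

1. **Copy.** Here $q_0=q_1$, the values of $\theta$ are registers, and $q_0\theta\subseteq p$.
2. **Evaluate.** Here $q_0=q_1=p\cup\{f(\bar r)\doteq r\}$, where $r$ occurs neither in $p$ nor in $\bar r$. We set $r\theta=f(\bar r)$ if $f\in\Lambda$, and $r\theta=y_{[r]}$ if $f$ is private. On the other registers $\theta$ is the identity.
3. **Ask.** Here $q_0=p\cup\{\neg Q(\bar r)\}$ and $q_1=p\cup\{Q(\bar r)\}$ for a private $Q$, and $\theta$ is the identity.
4. **Close $C$.** There is one such request for each $F_C$. Its source is $\Delta(F_C)$.

Code the requests in a standard way by bit strings of one length $\ell$, polynomial in $n+|A|$. The following conditions are decidable in polynomial time; we take them to be false on strings that are not codes.

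- $\mathrm{start}(u)$: the source of $u$ is empty.
- $\mathrm{close}_C(u)$: $u$ is the request Close $C$.
- $\mathrm{need}_{r,t}(u)$: $u$ has a substitution $\theta$ with $r\theta=t$.
- $\mathrm{next}_j(u,u')$: $u$ has targets, and its target $q_j$ is the source of $u'$.

We can therefore construct Boolean circuits for them, with gates of fan-in at most two, in polynomial time.

A *test* is a triple $\kappa=(r,t,\pi)$ with $r\in R$, $t\in\mathcal T$ and $[t]\preceq[r]$, where $\pi$ is a probe from $[r]$ of length at most $n+1$.

Now let $P\in\Lambda$ be a predicate of positive arity. A *bit* is an atom $P(\bar x)$ on its own tuple of distinct variables of the declared sorts. To quantify a bit is to quantify that tuple. The sentence $\Phi_P$ has the prefix
$$\forall c_0\,c_1\ \ \forall u^0z^0\ \exists X^0\ \cdots\ \forall u^nz^n\ \exists X^n .$$
Here $c_0,c_1$ are bits, $u^i$ is a string of $\ell$ bits, and $z^i=(z^i_r)_{r\in R}$ is a copy of $R$. The block $X^i$ contains:

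- a copy $y^i$ of $Y$, a bit $a^i$ (the sender is still answering), and a bit $b^i$ (its answer to Ask);
- a bit for each gate of the circuits $\mathrm{start}$, $\mathrm{close}_C$ and $\mathrm{need}_{r,t}$ on input $u^i$;
- if $i\geq1$, a bit for each gate of the circuits $\mathrm{next}_j(u^{i-1},u^i)$;
- if $i\ge1$, for each test $\kappa=(r,t,\pi)$, a bit $e^i_\kappa$ and a copy $\bar w^i_\kappa$ of the variables $\bar w$ of $\pi$.

We denote an output gate by the name of its circuit. For $t\in\mathcal T$, let $t^i$ be the corresponding term in $z^i,y^i$. Put $G=c_0\vee\neg c_1$. The matrix of $\Phi_P$ consists of the following clauses, **each extended by the literals of $G$**.

**(1)** For every gate, one clause for each row of its truth table.

**(2)** $\mathrm{start}(u^0)\Rightarrow a^0$.

**(3)** $a^i\wedge\mathrm{close}_C(u^i)\Rightarrow C^i$, for $i\le n$ and each $F_C$. Here $C^i$ consists of the literals of $C$ with predicate in $\Lambda$, with every argument $t$ replaced by $z^i_{\iota_Ct}$.

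**(4)** For $i<n$ and each test $\kappa=(r,t,\pi)$, the clause $\mathrm{need}_{r,t}(u^i)\vee e^{i+1}_\kappa$ and the two clauses expressing
$$\big(\pi[t^i,\bar w^{i+1}_\kappa]\Leftrightarrow\pi[z^{i+1}_r,\bar w^{i+1}_\kappa]\big)\Rightarrow e^{i+1}_\kappa .$$

**(5)** For $i<n$ and $j=0,1$,
$$a^i\wedge b^i_j\wedge\mathrm{next}_j(u^i,u^{i+1})\wedge\bigwedge_\kappa e^{i+1}_\kappa\ \Rightarrow\ a^{i+1},$$
where $b^i_0$ is $\neg b^i$ and $b^i_1$ is $b^i$.

The sentence $\Phi_P$ is constructed in time polynomial in $(n+|A|)\gamma(n+1)$.

It says nothing about structures in which $P$ has a constant truth value, so these need separate treatment. A *valuation* $\tau$ assigns a truth value to each predicate of $\Lambda$, and hence to each literal with such a predicate. For a clause set $\Gamma$, obtain $\Gamma^\tau$ by deleting the clauses with a true literal and then deleting all false literals. Fix one atom $P(\bar x_P)$ on new distinct variables of the declared sorts for every predicate $P\in\Lambda$. Let $E_\tau$ be the clause consisting of those literals on these atoms that $\tau$ makes false.

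**Algorithm 3.1.** BOUNDED-SEND$(A,n)$

Input: A finite clause set $A$ and a bound $n$.

- Form $\Phi_P$ for each predicate $P\in\Lambda$ of positive arity.
- For each valuation $\tau$, ask whether $A^\tau$ has a refutation of size at most $n$. If so, form the existential closure of $E_\tau$.
- Send the set $\rho_n(A)$ of all sentences formed.

With $n$ in unary, each question in the second step is an NP query. Their number depends only on $\Lambda$. The receiver Skolemizes the message and adds it to its clauses, as in [13].

### 3.2 Soundness and the receiver's refutation

**Lemma 3.2.** $A\models\rho_n(A)$.

*Proof.* Let $M\models A$. If the existential closure of $E_\tau$ fails in $M$, each predicate of $\Lambda$ has the constant value given by $\tau$. Then $M\models A^\tau$, so that sentence was not sent.

Now consider $\Phi_P$. If the values of $c_0,c_1$ make $G$ true, the matrix is true. Otherwise $c_0$ is false and $c_1$ is true, so we can give every existential bit either truth value.

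For elements $d,d'$ of sort $s$, write $d\approx^m_sd'$ if
$$M\models\forall\bar w\,(\pi[d,\bar w]\Leftrightarrow\pi[d',\bar w])$$
for all probes $\pi$ from $s$ of length at most $m$. These equivalence relations have three properties.

- (i) If $s\preceq s'$ and $m'\le m$, then $\approx^m_s$ implies $\approx^{m'}_{s'}$. Indeed, every probe from $s'$ gives a probe from $s$ with the same labels.
- (ii) A function of $\Lambda$ maps $\approx^{m+1}$-equivalent arguments to $\approx^m$-equivalent values.
- (iii) A predicate of $\Lambda$ has the same truth value on $\approx^1$-equivalent arguments.

For (ii) and (iii), change one argument at a time and use the probes that begin with the corresponding edge.

We choose $X^i$ after $u^i,z^i$ are given. Every gate receives its correct value. A *shadow at level $i$* is an assignment $h$ to $R$ such that $u^i$ codes a request whose source $h$ satisfies, and
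$$h(r)\approx^{n+1-i}_{[r]}z^i_r\qquad\text{for all }r\in R.$$
Make $a^i$ true iff a shadow exists, and in that case fix one, $h_i$. If the request evaluates a private term $f(\bar r)$ of sort $s$, put $y^i_s=f^M(h_i\bar r)$. If it asks $Q(\bar r)$, give $b^i$ the truth value of $Q^M(h_i\bar r)$.

For $i<n$ and $\kappa=(r,t,\pi)$, make $e^{i+1}_\kappa$ false exactly when $\mathrm{need}_{r,t}(u^i)$ holds and some $\bar w$ gives $\pi[t^i,\bar w]$ and $\pi[z_r^{i+1},\bar w]$ different truth values. In that case choose such a tuple as $\bar w^{i+1}_\kappa$. All remaining choices are arbitrary.

Clauses (1) and (4) hold by construction. Clause (2) holds because $z^0$ is itself a shadow when the source is empty.

For (3), suppose that $h_i$ satisfies $\Delta(F_C)$. Under the assignment $x\mapsto h_i(\iota_Cx)$, every $t\in\operatorname{sub}(C)$ has the value $h_i(\iota_Ct)$. So all literals of $C$ with private predicates are false. Since $M\models C$, a literal with predicate in $\Lambda$ is true. By (iii), the corresponding literal of $C^i$ is true.

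Finally, suppose that the premises of (5) hold, and let $\theta$ be the substitution of $u^i$. For $r\in\operatorname{dom}\theta$, let $h(r)$ be the value of $r\theta$ under $h_i$ and $y^i$. For other $r$, put $h(r)=z^{i+1}_r$. For each of the three kinds of request, our choices ensure that $h$ satisfies $q_j$, which is the source of $u^{i+1}$. For $r\in\operatorname{dom}\theta$ we have
$$h(r)\ \approx^{n-i}_{[r]}\ (r\theta)^i\ \approx^{n+1}_{[r]}\ z^{i+1}_r .$$
The first relation follows from (i) and (ii). The second holds because all the bits $e^{i+1}_\kappa$ are true. Thus $h$ is a shadow at level $i+1$, and $a^{i+1}$ is true. ∎

The next lemma lets the receiver replay a centralized refutation. Its conclusion $G$ says that $P$ has a constant truth value.

**Lemma 3.3.** *Let $B$ be a partner of $A$ such that $A\cup B$ has a refutation of size at most $n$. Then $G$ has a derivation from $sk(\Phi_P)\cup B$ of size polynomial in $|\Phi_P|+n$.*

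*Proof.* The existential variables of $\Phi_P$ now stand for their Skolem terms. We call its universal variables *prefix variables*. We keep them distinct from the registers and from the variables of the given refutation.

Let $\omega$ be a request, and let $\xi$ assign to each register a term without prefix variables. At level $i$, the substitution $\langle\omega,\xi\rangle$ replaces $z^i_r$ by $\xi(r)$. It also replaces each bit of $u^i$ by $c_0$ or $c_1$, according to the code of $\omega$. When we write $a^i\langle\omega,\xi\rangle$, the substitution is taken at the level shown by the superscript.

Once a circuit's inputs have been substituted in this way, we can derive $G\vee L$ for the literal $L$ stating the value of any gate. Proceed through the gates in order, using the appropriate clause (1). A false literal on a code bit is $c_0$ or $\neg c_1$, so it already belongs to $G$. A false literal on an earlier gate is resolved away. We call this *evaluation*.

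**Claim.** *Let $i<n$, and let $\omega$ have targets $q_0,q_1$ and substitution $\theta$. Let $\xi,\xi_0,\xi_1$ and the clauses $D,D_0,D_1$ contain no prefix variables. Suppose that, for $j=0,1$, we have derived*
$$G\vee\neg a^{i+1}\langle\omega_j,\xi_j\rangle\vee D_j ,$$
*where $\omega_j$ has source $q_j$. Suppose also that a substitution $\lambda_j$ fixing the prefix variables satisfies*
$$D_j\lambda_j\subseteq D,\qquad \xi_j(r)\lambda_j=(r\theta)^i\langle\omega,\xi\rangle\quad(r\in\operatorname{dom}\theta).$$
*Then we can derive $G\vee\neg a^i\langle\omega,\xi\rangle\vee D$.*

To prove this, fix $j$. Let $\mu$ substitute $\omega,\xi$ at level $i$ and $\omega_j,\xi_j\lambda_j$ at level $i+1$. Apply $\lambda_j$ and the level-$i$ substitution simultaneously to the given clause. By (I), we obtain $G\vee\neg a^{i+1}\mu\vee D$. Evaluation gives $G\vee\mathrm{next}_j(u^i,u^{i+1})\mu$.

We also obtain $G\vee e^{i+1}_\kappa\mu$ for every test $\kappa=(r,t,\pi)$. If $r\theta$ is undefined or differs from $t$, use evaluation and the first clause of (4). Otherwise the two probe atoms in (4) become identical under $\mu$, and we resolve the other two clauses on that atom.

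Clause (5) now yields
$$G\vee\neg a^i\langle\omega,\xi\rangle\vee b^i_{1-j}\langle\omega,\xi\rangle\vee D .$$
The Skolem terms in $a^i$ and $b^i$ contain no variables of level $i+1$. So the clauses for $j=0$ and $j=1$ resolve on the same atom, which proves the Claim.

We next translate the given refutation. For each term $t$ with a private head symbol, take a new variable $x_t$ of sort $[t]$. Obtain $t^\circ$ from a term $t$ by replacing each maximal subterm $t'$ with private head by $x_{t'}$. Obtain $C^\circ$ from a clause $C$ by deleting the literals with private predicates and applying $\circ$ to the remaining arguments.

For a frame $F=(T,C,\iota)$, put $\xi_F(\iota t)=t^\circ$, and put $\xi_F(r)=r$ for unused registers. Say that $F$ is *settled at level $i$* if we have derived
$$G\vee\neg a^i\langle\omega,\xi_F\rangle\vee C^\circ$$
for some request $\omega$ with source $\Delta(F)$. The Claim gives three ways to pass from level $i+1$ to level $i$.

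**(a) Instantiation.** *If $(\operatorname{sub}(C),C,\iota)$ is settled at level $i+1$ and $C\sigma\subseteq D$, then any frame $(T,D,\iota')$ can be settled at level $i$.*

The map $\iota t\mapsto\iota'(t\sigma)$ is well-sorted and sends the first frame's position into the second's. It therefore defines a Copy request. Let $\lambda$ send each variable $x$ of $C$ to $(x\sigma)^\circ$, and each $x_t$ to $x_{t\sigma}$. Induction on $t$ gives $t^\circ\lambda=(t\sigma)^\circ$. So the Claim applies with $\lambda_0=\lambda_1=\lambda$.

**(b) Removing a term.** *Let $F'=(T\cup\{t\},D,\iota)$ and $F=(T,D,\iota|_T)$ be frames, with $t\notin T$. If $F'$ is settled at level $i+1$, then $F$ can be settled at level $i$.*

There are three cases.

- If the head of $t$ is in $\Lambda$, use the Evaluate request that adds the equation for $t$, with $\lambda_j$ the identity.
- If the head is private, use that Evaluate request $\omega$, and let $\lambda_j$ send $x_t$ to $y^i_{[t]}\langle\omega,\xi_F\rangle$. Since $T$ is closed under subterms, $x_t$ occurs in no $t'^\circ$ with $t'\in T$. Thus $\lambda_j$ changes neither $D^\circ$ nor any other register.
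- Otherwise $t$ is a variable or has some other head. Then $\Delta(F')=\Delta(F)$, and $\iota t$ does not occur in this position. Use the identity Copy request.

**(c) Removing a pivot.** *If $(T,D\cup\{\alpha\},\iota)$ and $(T,D\cup\{\neg\alpha\},\iota)$ are settled at level $i+1$, then $(T,D,\iota)$ can be settled at level $i$.*

If the predicate of $\alpha$ is private, the two positions are the targets of an Ask request, and the Claim applies directly. Otherwise all three frames have the same position. Apply the Claim to each given frame separately, using the same identity Copy request. Then resolve the two results on $\alpha^\circ$.

Define the *height* of a line of the refutation as follows. An input clause has height $0$. Rule (I) adds $1$ to the height of its premise. Rule (R) adds $|\alpha|+1$ to the greater height of its premises. By the definition of size, all heights are at most $n$.

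We show by induction that, for each line $D$ and each $0\le i\le n-\operatorname{height}(D)$, some frame $(\operatorname{sub}(D),D,\iota)$ can be settled at level $i$.

- If $D\in B$, then $D^\circ=D$. Use (I) and the identity Copy request.
- If $D\in A$, use $F_D$, the request Close $D$, evaluation, and clause (3).
- If $D$ follows by (I), use (a).
- If $D$ follows by (R), put $T=\operatorname{sub}(D\cup\{\alpha\})$ and choose one sort-preserving injection $\iota:T\to R$. The required frames exist because $|D|+|\alpha|\le n$. Apply (a) to both premises, and then apply (c). Finally use (b) to remove the at most $|\alpha|-1$ terms outside $\operatorname{sub}(D)$, largest first. This uses at most $|\alpha|+1$ levels.

The frame of the empty clause is thus settled at level $0$. Its position is empty, so evaluation and clause (2) give $G$.

There are at most $n$ lines and $n+1$ levels, and each pair requires $O(n)$ uses of the Claim. Every term substituted for a register either has size at most $n$ or is one of the Skolem terms in (b). Hence each use of the Claim has size polynomial in $|\Phi_P|+n$. ∎

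**Theorem 3.4.** *For every finite link signature $\Lambda$ there is a constant $c$ with the following property. Let $A$ be a finite clause set, let $n\geq1$, and put*
$$N=\big(2(n+|A|)\,\gamma(n+1)\big)^c .$$

1. *The set $\rho_n(A)$ is a report of $A$, and $|sk(\rho_n(A))|\le N$. It is computed from $A$ and $n$ alone, in time $N$ with a constant number of NP queries.*
2. *For every partner $B$ such that $A\cup B$ has a refutation of size at most $n$, the set $sk(\rho_n(A))\cup B$ has a $\Sigma$-resolution refutation of size at most $N$.*

*If $\Lambda$ is thin, $N$ is polynomial in $n+|A|$. For every $\Lambda$, $N=2^{O(n)}(1+|A|)^{O(1)}$.*

*Proof.* Part 1 follows from the construction and Lemma 3.2. The final assertions follow from Section 2.4.

For part 2, discard the clauses of $B$ that the refutation does not use, so that $|B|\le n$. By Lemma 3.3, derive $P(\bar x)\vee\neg P(\bar x')$ for every $P\in\Lambda$ of positive arity. One application of (R) can now replace any literal with predicate $P$ by the literal of the same sign on $P(\bar x_P)$.

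We derive $E_\tau$ for each valuation $\tau$. If $A^\tau$ has a refutation of size at most $n$, then $sk(\rho_n(A))$ contains a ground instance of $E_\tau$. Replacing its literals gives $E_\tau$.

Otherwise we claim that $B^\tau$ has a refutation of size at most $n$. Consider a line $D$ of the given refutation that has no literal true under $\tau$. Let $D'$ consist of its literals with private predicates. Let $D''$ consist of those whose predicates are neither private nor in $\Lambda$. By induction, $D'$ is derivable from $A^\tau$ or $D''$ is derivable from $B^\tau$:

- Input clauses and rule (I) are immediate.
- If the pivot's predicate is in $\Lambda$, apply (I) to the premise whose pivot literal is false.
- If the pivot's predicate is private and both premises satisfy the first alternative, apply (R) to obtain $D'$. If one satisfies the second alternative, apply (I) to obtain $D''$.
- The remaining kind of pivot is symmetric.

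Neither derivation is larger than the original. Applied to the empty clause, this proves the claim.

Replacing literals in the clauses of $B$ yields $C\cup E_\tau$ for every $C\in B^\tau$. Carry $E_\tau$ through the refutation of $B^\tau$, keeping its variables fixed. This derives $E_\tau$.

The clauses $E_\tau$ comprise all sign patterns on a fixed set of atoms, so they have a refutation of constant size. Lemma 2.1 completes the proof. ∎

*Remarks.* The NP queries are unnecessary if $A$ contains two unit clauses of opposite sign with the same predicate in $\Lambda$, since every $A^\tau$ then contains the empty clause. They are also trivial if $A$ has no private predicates. Both senders in Kim's Steamroller example are covered by these observations.

Removing the queries in general would make propositional resolution weakly automatizable in the sense of [2]. To see this, suppose that reports with the properties above were computable in polynomial time for some thin $\Lambda$. Take $A$ to be a propositional clause set over private symbols, and take $B=\emptyset$. Evaluate the report in a fixed one-element structure, which takes polynomial time. The result is true if $A$ is satisfiable, and false if $A$ has a refutation of size at most $n$.

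### 3.3 Lower bounds

The exponential cost on a thick link cannot be avoided, even by a report written for one known partner.

**Theorem 3.5.** *Let $\Lambda$ be thick. For every $k\ge1$ there are a satisfiable clause set $A_k$ and a satisfiable partner $B_k$, both of size $O(k)$, such that $A_k\cup B_k$ has a refutation of size $O(k)$, but every report of $A_k$ sufficient for $B_k$ has size at least $2^k$.*

*Proof.* By Lemma 2.2, choose a sort $s$, distinct closed walks $\eta_0,\eta_1$ at $s$ of equal length, and a probe $\pi$ from $s$. Take new unary predicates $Q_i,U_i$ on $s$ and a new constant $d$ of sort $s$. Take also one new constant of each sort, and let $\bar o$ denote the appropriate tuple of these constants. With $0\le i<k$ and $j=0,1$, let $A_k$ consist of
$$Q_0(d),\qquad Q_i(x)\Rightarrow Q_{i+1}(\eta_j[x,\bar w]),\qquad Q_k(x)\Rightarrow\pi[x,\bar w].$$
Let $B_k$ consist of
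$$U_0(x),\qquad U_i(x)\Rightarrow U_{i+1}(\eta_0[x,\bar o])\vee U_{i+1}(\eta_1[x,\bar o]),\qquad U_k(x)\Rightarrow\neg\pi[x,\bar o].$$
We can derive $\neg Q_i(x)\vee\neg U_i(x)$ successively for $i=k,\dots,0$, each at constant cost. This gives a refutation of size $O(k)$.

Identify walks from $s$ with their words of edge labels. Put
$$H_i=\{\eta_{j_1}\cdots\eta_{j_{k-i}}\pi\ :\ j_1,\dots,j_{k-i}\in\{0,1\}\}.$$
The set $H_0$ has $2^k$ words, all of one length $m$.

Define a $\Lambda$-structure $M$ whose elements are all sets of label words of length at most $m$. Every sort denotes the whole universe. For function symbols $g$ and predicate symbols $P$, put
$$g(X_1,\dots,X_a)=\{v:\ (g,j)v\in X_j\text{ for some }j\},$$
$$P(X_1,\dots,X_a)\iff (P,j)\in X_j\text{ for some }j .$$
Let $M'$ consist of the elements that do not include $H_0$ as a subset. Function values contain no word of length $m$, so $M'$ is a substructure.

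The structure $M$ expands to a model of $A_k$: put $d=H_0$, and let $Q_i(X)$ mean $H_i\subseteq X$. The structure $M'$ expands to a model of $B_k$: interpret the constants in $\bar o$ by $\emptyset$, and let $U_i(X)$ mean $H_i\not\subseteq X$. Both assertions use the fact that $\eta_j[X,\bar W]$ includes $\{v:\eta_jv\in X\}$, with equality when all entries of $\bar W$ are empty. Likewise, $\pi\in X$ implies $\pi[X,\bar W]$, and the converse holds when those entries are empty.

Each occurrence of a variable in an atom determines a label word, read from that occurrence up to the predicate. By induction on terms, the atom is true iff, for some variable occurrence, this word belongs to the value of the variable.

Let $\rho$ be a report of size less than $2^k$. Some word $v\in H_0$ is determined by no variable occurrence in $\rho$. Consider assignments in $M$ and in $M'$ whose corresponding values differ at most in the word $v$. They satisfy the same atoms of $\rho$. By induction they satisfy the same subformulae, because any $X\in M$ can be matched by $X\setminus\{v\}\in M'$, and any element of $M'$ by itself.

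Since $M\models\rho$, also $M'\models\rho$. Thus $\rho\cup B_k$ is satisfiable. ∎

We next compare Theorem 3.4 with reporting resolvents. The example uses the familiar blow-up in unfolding non-recursive Datalog programs (cf. [6]). A related propositional lower bound through clausal interpolants appears in [17].

**Theorem 3.6.** *There is a link signature without function symbols, and hence thin, with the following property. For every $k\ge1$ there are a function-free clause set $A_k$ of size $O(k)$ and a partner $B$ such that $A_k\cup B$ has a refutation of size $O(k)$, but every sufficient report consisting of clauses has at least $2^{2^k}$ members.*

Since $A_k$ is function-free, the acceptability assumption of [13] holds vacuously, and the procedure there sends only clauses.

*Proof.* Use one sort, common unary predicates $O,P_0,P_1$, and common binary predicates $J_0,J_1$. With $j=0,1$ and $0\le i<k$, let $A_k$ consist of
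$$P_j(x)\Rightarrow Q_0(x),\qquad \neg O(x)\vee\neg Q_k(x),$$
$$J_0(x,y)\wedge J_1(x,z)\wedge Q_i(y)\wedge Q_i(z)\Rightarrow Q_{i+1}(x).$$
Let $B$ consist of $O(d)$, $J_0(x,f_0(x))$, $J_1(x,f_1(x))$ and $P_0(x)\vee P_1(x)$. Deriving $Q_0(x),\dots,Q_k(x)$ in turn gives a refutation of size $O(k)$.

For $\lambda:\{0,1\}^k\to\{0,1\}$, let $M_\lambda$ be the complete binary tree of depth $k$. The predicate $O$ holds only at the root. The relation $J_j$ joins each inner node to its $j$-th child and each leaf to itself. Inner nodes satisfy $P_0$, and a leaf $v$ satisfies $P_j$ iff $j=\lambda(v)$. Each $M_\lambda$ expands to a model of $B$, so it falsifies some clause of any sufficient report. It remains to show that a common-language clause $C$ entailed by $A_k$ is false in at most one $M_\lambda$.

We may assume that $C$ is not a tautology. It is non-empty because $A_k$ is satisfiable. Form the structure on the variables of $C$ whose true atoms are those negated in $C$. It falsifies $C$, so it has no expansion to a model of $A_k$.

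Interpret the $Q_i$ by the least sets satisfying the implications of $A_k$. Some element must then satisfy both $O$ and $Q_k$. Unfolding this fact gives variables $x_v$ for $v\in\{0,1\}^{\le k}$ and a labeling $\mu$, such that $C$ contains the negations of
$$O(x_\varepsilon),\qquad J_j(x_v,x_{vj})\ \ (|v|<k,\ j=0,1),\qquad P_{\mu(v)}(x_v)\ \ (|v|=k).$$
An assignment falsifying $C$ in $M_\lambda$ must send each $x_v$ to $v$. Hence $\lambda=\mu$. ∎

### 3.4 The report procedure on a signature tree

List the agents other than the decider as $v_1,\dots,v_m$, each after all its predecessors. Let $\gamma_j$ be the function $\gamma$ for $\Lambda_{v_j}$, and let $c$ be a constant for which Theorem 3.4 holds on every link.

**Algorithm 3.7.** BOUNDED-REPORT

Input: A signature tree, its knowledge bases, and a query $\psi$ whose negation is given as a clause set in the decider's language.

For $n_1=1,2,4,\dots$, perform the following stage.

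- Set $K'(v)=K(v)$ for every agent, and add $\neg\psi$ at the decider.
- Put $n_{j+1}=n_j+\big(4n_j\,\gamma_j(n_j+1)\big)^{c}$ for $1\le j\le m$.
- For $j=1,\dots,m$, agent $v_j$ calls BOUNDED-SEND$(K'(v_j),n_j)$ for its outgoing link. Its successor Skolemizes the report with new symbols and adds the result to its own set $K'$.
- The decider searches for a refutation of its set $K'$ of size at most $n_{m+1}$. If it finds one, return success.

Call a reporting scheme *sound* if each agent sends only sentences of its outgoing link that follow from its knowledge base and the reports it has received.

**Theorem 3.8.** *Fix a signature tree, and let $\Gamma$ be the union of the knowledge bases and $\neg\psi$.*

1. *Algorithm 3.7 returns success iff the combined knowledge base entails $\psi$.*
2. *Suppose that every link is thin. If $|\Gamma|\le n$ and $\Gamma$ has a refutation of size at most $n$, then the reports sent up to the successful stage have total size polynomial in $n$. The decider then has a $\Sigma$-resolution refutation of polynomial size. The polynomials depend only on the signature tree and the sort hierarchy.*
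3. *Suppose that some link is thick. Then there are individually satisfiable knowledge bases and a query, with $|\Gamma|=O(n)$ and a refutation of size $O(n)$, on which every successful sound scheme sends $2^{\Omega(n)}$ symbols over that link.*

*Proof.* Adding a Skolemized report preserves the satisfiability of the union of the agents' clauses, by Lemma 3.2. So success implies that $\Gamma$ is unsatisfiable.

Conversely, consider a stage at which $n_1$ bounds both $|\Gamma|$ and the size of a refutation of $\Gamma$. Let $\Gamma_j$ be the union of the sets $K'$ held by $v_j,\dots,v_m$ and the decider, after the first $j-1$ reports. We show by induction that $n_j$ bounds both $|\Gamma_j|$ and the size of a refutation of $\Gamma_j$.

The agents after $v_j$ and the decider lie outside the subtree rooted at $v_j$. By the peak property and the freshness of Skolem symbols, the union of their clauses is a partner of $K'(v_j)$ for $\Lambda_{v_j}$. Theorem 3.4 gives the induction step. Since $\Gamma_{m+1}$ is the decider's set, the stage succeeds. This proves part 1.

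For part 2, such a stage occurs with $n_1\le2n$. By Lemma 2.2, every $n_j$ is then polynomial in $n$. The same bounds cover the reports of the $O(\log n)$ earlier stages. Lemma 2.1 converts the decider's refutation into a $\Sigma$-resolution refutation.

For part 3, give the sets $A_n$ and $B_n$ of Theorem 3.5 to the sender and receiver of the thick link. Leave all other knowledge bases empty, and let $\psi$ be a new propositional symbol of the decider.

In a sound scheme, the set $\rho$ of sentences sent over that link follows from $A_n$. Everything sent by agents outside the sender's subtree follows from $\rho\cup B_n$. Success therefore requires $\rho\cup B_n\cup\{\neg\psi\}$ to be unsatisfiable. Since $\psi$ is new, $\rho$ is sufficient for $B_n$, and so $|\rho|\ge2^n$. ∎

## 4 Concluding remarks

For order-sorted logic without equality or sort predicates, the cycles in the sort graphs decide whether a fixed signature tree can reproduce centralized resolution proofs with polynomial overhead. When it can, no sender needs to know the query or its receiver's knowledge base. When it cannot, giving the senders that information does not remove the exponential cost.

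Three limitations should be noted. First, the bounds concern the sizes of reports and proofs, not the decider's search time. Second, the reports obey the language restriction, but their circuits encode the sender's clauses, so they provide no confidentiality. Third, the degree of the polynomial in Theorem 3.8 grows with the tree, and we have not determined whether that dependence is necessary.
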